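# Weighing Rules: The Long-Run Frequency of Best Response Learning in Cournot Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Weidenholzer and Zhang (2025) let Cournot firms switch between imitation and myopic best response, and find both rules among the long-run equilibria. We estimate how much time the industry spends with each. Let $n$ firms revise their rules with probability $\gamma$ and rate them over at most $M$ periods. Suppose that rule mistakes are no more frequent than action mistakes, that a fittest rule is copied with probability bounded away from zero, and that no firm switches to a rule whose users all do worse than itself. As mistakes vanish, the frequency of best response learning then lies between constant multiples of $\min\{1,\gamma M\}^{n-1}$ and $\min\{1,\gamma M\}^{\kappa}$, for an explicit $\kappa\ge1$. Hence imitation drives out best response if and only if $\gamma M\to0$. The exponents agree in duopoly and, on fine grids, with three firms or sufficiently flat best responses. We also correct the set of long-run equilibria, which can contain asymmetric profiles. When the strict equilibrium is unique, we characterize this set for every relative frequency of the two kinds of mistakes.

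## 1 Introduction

When agents can change the rule by which they learn, a prediction of their behavior has to say which rules will be in use. Stochastic stability answers by listing the states that keep positive probability as mistakes become rare. The list does not say how large these probabilities are. A rule may be on it and yet almost never be observed.

We take up this issue in the Cournot model of Ding, Weidenholzer and Zhang (2025), henceforth DWZ. Each of $n$ firms either imitates the most profitable output or plays a myopic best response. With probability $\gamma$ per period it reconsiders its rule, using average profits over at most $M$ periods. Action mistakes have probability $\varepsilon$ and rule mistakes have probability $\varepsilon^\eta$.

Three benchmarks frame the question. An industry of best responders settles at a Nash equilibrium. An industry of imitators selects the Walrasian output (Vega-Redondo, 1997). When the two types coexist, imitators earn more (Schipper, 2009). The last finding led to the conjecture, which DWZ attribute to Schipper, that imitators take over if rules are revised slowly enough. The main result of DWZ, their Proposition 2, speaks against it. For $\eta\ge1$, best response learning is a long-run equilibrium whatever the values of $\gamma$ and $M$.

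Our main result passes from the support of the limit distribution to its weights. Let $w$ be the limit probability, as $\varepsilon\to0$, that all firms are best responders. Assume $\eta\ge1$. Assume also that a fittest rule is copied with probability bounded away from zero, and that no firm switches to a rule whose users all do worse than itself. Then, up to constants independent of $\gamma$ and $M$,
$$\min\{1,\gamma M\}^{n-1}\lesssim w\lesssim\min\{1,\gamma M\}^{\kappa},$$
where $\kappa\in\{1,\dots,n-1\}$ is read off the best response correspondence. In this setting the conjecture therefore holds exactly when $\gamma M\to0$. We have $\kappa=n-1$ in duopoly, in the four-firm example of DWZ, and on fine grids when $n=3$ or best responses are sufficiently flat.

The mechanism is as follows. An imitator among Nash players earns what everybody else earns, so its rule can spread by drift. A best responder among Walrasian imitators raises its own profit, but raises theirs by more. It looks good only while their records still contain the lean periods before its arrival. It must win over $n-1$ rivals, and each of them revises during such a spell with probability of order $\min\{1,\gamma M\}$.

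Two further results complete the picture. First, we obtain a closed-form limit for $w$ in duopoly, when firms copy the fittest rule and two uniqueness conditions hold. It shows that best response can be the more frequent rule under arbitrarily slow revision. Second, we revisit the support. The characterization of DWZ holds exactly when the quantity grid admits no asymmetric strict equilibrium, and this can fail on every fine grid. We give the corrected set for $\eta\ge1$. When the strict equilibrium is unique, we also settle the case $\eta<1$, in which only the Nash output survives.

### Related literature

The model is that of DWZ, and the one-mistake transitions between rules are due to them. Their Lemma 5 describes two ways in which a best responder can invade, one using ties and one using stale records. Our lower bound is a quantitative version of these two paths. That comparisons across time work against the Walrasian outcome was observed by Alós-Ferrer (2004).

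Juang (2002) studies rule evolution in coordination games. Thijssen (2003) lets Cournot firms imitate conjectural variations on a slow time scale and obtains approximate selection of the Walrasian outcome.

Our reduction to a chain on absorbing sets follows Fudenberg and Imhof (2006); see also McAvoy (2015). We prove the version with two mistake rates that we need. Multiplicity of Cournot equilibria on a grid is known (Todd, 2016). So is convergence of best response paths in finite aggregative games (Kukushkin, 2004). We give a direct argument that also handles ties.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs. Appendix B treats other games and other rules.

## 2 The model

### 2.1 The base game

There are $n\ge2$ firms. A firm producing $q$ when total output is $Q$ earns $\pi(q,Q)=p(Q)q-c(q)$. Inverse demand is twice differentiable on $[0,Q_{\max}]$, with $p'<0$ and $p''\le0$ there, and $p(Q)=0$ for $Q\ge Q_{\max}$. The cost function is twice differentiable and convex, with $c'(q)>0$ for $q>0$ and $c'(0)<p(0)$.

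The Nash quantity $q^N$ and the Walrasian quantity $q^W$ solve
$$p(nq^N)+q^Np'(nq^N)=c'(q^N),\qquad p(nq^W)=c'(q^W).$$
They satisfy $0<q^N<q^W<Q_{\max}/n$. Write $\pi^W=\pi(q^W,nq^W)$.

Outputs lie on a grid $\Gamma=\{0,\lambda,\dots,\nu\lambda\}$ that contains $q^N$ and $q^W$. Let $B(S)$ be the set of best responses in $\Gamma$ when rivals produce $S$ in total, and let $b(S)$ be the best response in $\mathbb R_+$. Let $E$ be the set of strict Nash equilibria of the game on the grid.

### 2.2 The dynamic process

At the end of each period, every firm receives a rule opportunity with probability $\gamma\in(0,1)$ and then an action opportunity with probability $\theta\in(0,1)$. All these draws are independent, and firms randomize independently. Without an opportunity, the rule or the output stays unchanged.

#### 2.2.1 Action revision

At an action opportunity, a firm applies its current rule to the period just played. Under $BR$ it chooses a best response to its rivals' total output. Under $IM$ it copies an output that earned the highest profit. Ties are broken with fixed positive probabilities.

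#### 2.2.2 Rule revision

Let $\tau_i(t)$ count the periods since firm $i$'s last rule opportunity. Thus $\tau_i(t+1)=1$ after an opportunity at the end of period $t$, whether or not the rule changes. The firm's *window* consists of the last $\min\{\tau_i(t),M\}$ periods. Its *fitness* $f_i(t)$ is its average profit over the window.

Firms may use different criteria to choose rules. As in DWZ, every criterion satisfies two principles.

**No-Birth (NB).** Only rules currently used by some firm are adopted.

**Survival-of-the-Fittest (SF).** The rule of any fittest firm is adopted with positive probability.

These principles alone do not tie $w$ to profits. If each reviser copies a uniformly drawn firm, then $w=1/2$ by symmetry, for all $\gamma$ and $M$. For the quantitative results we add a third principle.

**No-Downgrade (ND).** Firm $i$ switches to another rule only if some user $j$ of that rule has $f_j(t)\ge f_i(t)$.

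**Definition 1.** A criterion is *$\sigma$-selective*, for $\sigma>0$, if it satisfies NB and ND, and satisfies SF with probability at least $\sigma$.

Under *Imitate-the-Best-Max*, a reviser copies a firm drawn uniformly from the fittest. This criterion is $1/n$-selective. Comparing oneself with one uniformly drawn rival and taking the fitter firm's rule, with fair tie-breaking, is $1/(2n)$-selective.

### 2.3 Mistakes and long-run equilibria

At an action opportunity, a firm errs with probability $\varepsilon$ and draws its output from a fixed distribution with full support on $\Gamma$. At a rule opportunity, it errs with probability $\varepsilon^\eta$ and draws its rule uniformly. Mistakes are independent. DWZ take $\eta\ge1$, while we allow any $\eta>0$.

A state records outputs, rules and window lengths over the last $M$ periods. Let $P^\varepsilon$ be the transition matrix, and let $P$ be the matrix without mistakes. The unique invariant distribution $\mu^\varepsilon$ of $P^\varepsilon$ converges, as $\varepsilon\to0$, to an invariant distribution $\mu^*$ of $P$ (Freidlin and Wentzell, 1984; Young, 1993). This limit is always taken before any limit in $\gamma$ or $M$.

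Let $Z$ be the collection of absorbing sets of $P$, and let $\mu_\Omega$ be the invariant distribution of $P$ on $\Omega\in Z$. Then $\mu^*=\sum_\Omega\mu^*(\Omega)\mu_\Omega$. We call $\Omega$ a *long-run equilibrium* (LRE) if $\mu^*(\Omega)>0$.

## 3 Results

We begin with the equilibria of the game on the grid.

**Lemma 1.** *(i) There is a set $J\ni q^N$ of consecutive grid points such that $E=\{\mathbf q\in J^n:\sum_iq_i=nq^N\}$.*

*(ii) If demand is linear on $[0,Q_{\max}]$, then $E$ is a singleton. If $q^Np''(nq^N)+c''(q^N)<0$, then $E$ contains asymmetric profiles on every sufficiently fine grid.*

**Example 1.** Let $n=2$, $p(Q)=\max\{561-8Q-Q^2,0\}$, $c(q)=q$ and $\Gamma=\{0,1,\dots,21\}$. Then $q^N=7$ and $q^W=10$. Against $6$, the outputs $7,8,9$ earn $2009,2016,1935$. Against $8$, the outputs $5,6,7$ earn $1435,1512,1505$. Profit is single-peaked, so $(8,6)\in E$.

Write $\mathrm{mon}(\mathbf q,\rho)$ for the absorbing set in which the output profile stays at $\mathbf q$ and all firms use $\rho$. A scalar $q$ stands for the symmetric profile. Put $\Omega^W=\mathrm{mon}(q^W,IM)$ and $\Omega^N=\mathrm{mon}(q^N,BR)$.

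**Lemma 2.** *We have $Z=Z_{IM}\cup Z_{BR}$, where $Z_{IM}=\{\mathrm{mon}(q,IM):q\in\Gamma\}$ and $Z_{BR}=\{\mathrm{mon}(\mathbf e,BR):\mathbf e\in E\}$.*

Counting mistakes does not reveal weights, so we work with transition rates. Start the process from $\mu_\Omega$. Give firm $i$ an action opportunity in the first step, let it err, and allow no other mistake. Let $A(\Omega,\Omega')$ be $\theta$ times the probability of absorption in $\Omega'$, summed over $i$. Define $R(\Omega,\Omega')$ in the same way for a rule mistake, with $\gamma$ in place of $\theta$.

We say that rates $F$ are *balanced at* $Y\subseteq Z$ if
$$\sum_{\Omega\in Y,\ \Omega'\notin Y}\mu^*(\Omega)F(\Omega,\Omega')=\sum_{\Omega\notin Y,\ \Omega'\in Y}\mu^*(\Omega)F(\Omega,\Omega').$$

**Lemma 3.** *(i) Let $F=A$ if $\eta>1$, $F=A+R$ if $\eta=1$, and $F=R$ if $\eta<1$. Then $F$ is balanced at every $Y$. That is, $\mu^*$ is stationary for the chain on $Z$ with rates $F$.*

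*(ii) For every $\eta>0$, $R$ is balanced at $Z_{BR}$.*

Part (ii) holds because only rule mistakes carry the industry from one rule to the other. The next lemma records which rates are positive. Part (i) goes back to Vega-Redondo (1997), and the transitions in part (iii) to DWZ.

**Lemma 4.** *(i) $A(\mathrm{mon}(q,IM),\mathrm{mon}(q',IM))>0$ if $q'\ne q$ lies weakly between $q$ and $q^W$. Moreover, $A(\Omega^W,\Omega)=0$ for $\Omega\ne\Omega^W$.*

*(ii) $Z_{BR}$ is a closed communicating class of $A$.*

*(iii) Every set in $Z_{IM}$ has a positive $R$-rate into $Z_{BR}$. The pair $\{\Omega^N,\mathrm{mon}(q^N,IM)\}$ is a closed communicating class of $R$.*

These lemmata determine the support of $\mu^*$.

**Proposition 1.** *Assume NB and SF.*

*(i) If $\eta>1$, the LRE are $\Omega^W$ and all sets in $Z_{BR}$.*

*(ii) If $\eta=1$, the LRE are all sets in $Z_{BR}$ and the sets $\mathrm{mon}(q,IM)$ with $q\in\Gamma\cap[\underline q,\overline q]$, for some $\underline q\le q^N$ and $\overline q\ge q^W$.*

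*(iii) If $\eta<1$ and $E$ is a singleton, the LRE are $\mathrm{mon}(q^N,BR)$ and $\mathrm{mon}(q^N,IM)$.*

When $E$ is a singleton, parts (i) and (ii) are Proposition 2 of DWZ. Otherwise that proposition omits the asymmetric LRE, such as $(8,6)$ in Example 1. The omission comes from their Lemma 2, which carries uniqueness of equilibrium over from continuous quantities to the grid.

We now turn to the weights. Put
$$w=\mu^*(Z_{BR}),\qquad u=\mu^*(\Omega^W),\qquad v=1-u-w,\qquad x=\min\{1,\gamma M\}.$$
The symbol $\lesssim$ means inequality up to a positive constant. The constant may depend on the base game and its grid, on $\theta$ and $\sigma$, and on the distributions used for action ties and action mistakes. It does not depend on $\gamma$, $M$ or $\eta$.

Let $\tilde q=\min B((n-1)q^W)$. Define $\kappa$ as the largest $k\in\{1,\dots,n-1\}$ such that
$$\max B\big((n-k)q^W+(k-1)\tilde q\big)<q^W.\tag{1}$$
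The value $k=1$ always qualifies (Appendix A.1). Condition (1) ensures that the choices of $k$ best responders among Walrasian imitators stay below $q^W$.

Start from $\mu_{\Omega^W}$, let a uniformly drawn firm adopt $BR$ by mistake, and allow no other mistake. Let $\varphi$ be the probability of absorption in $Z_{BR}$. Let $\psi$ be the probability of absorption outside $\Omega^W$.

**Lemma 5.** *If all criteria are $\sigma$-selective, then $x^{n-1}\lesssim\varphi\le\psi\lesssim x^\kappa$.*

For the lower bound, the mutant first builds up a good record, and its rivals then revise in quick succession. For the upper bound, $M$ periods without a rule opportunity make all windows coincide. Walrasian imitators are then fitter than every best responder that has adjusted its output. Each new convert therefore needs an unusually early opportunity.

Our main result turns these estimates into long-run frequencies.

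**Proposition 2.** *Let $\eta\ge1$ and let all criteria be $\sigma$-selective. For all $\gamma\in(0,1)$ and $M\ge1$,*
$$x^{n-1}\lesssim w\lesssim x^\kappa,\qquad v\lesssim\gamma x^\kappa,\qquad u\gtrsim1.$$
*In particular, along any sequence of pairs $(\gamma,M)$, we have $w\to0$ if and only if $\gamma M\to0$, and in that case $u\to1$. If $\kappa=n-1$, then $w$ has exact order $\min\{1,\gamma M\}^{n-1}$.*

**Remark.** In duopoly, $\kappa=n-1$ on every grid. On sufficiently fine grids, $\kappa\ge\min\{2,n-1\}$, so the order is also exact for three firms. For general $n$, we have $\kappa=n-1$ on sufficiently fine grids if $b$ has a Lipschitz constant $\beta$ with $(n-2)\beta<1$.

**Example 2.** DWZ consider $n=4$, $p(Q)=\max\{90-Q,0\}$ and $c(q)=q^2/2$ on the integer grid. Here $q^W=18$, $\tilde q=12$ and $B(18+2\cdot12)=\{16\}$. Hence $\kappa=3$, and $w$ has exact order $\min\{1,\gamma M\}^3$.

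The bound on $v$ matters when $\eta=1$. A whole interval of outputs then belongs to the LRE under imitation. However, its non-Walrasian members together have weight $O(\gamma)$, whatever the length of memory.

The exponent $\kappa$ cannot be replaced by $n-1$ in general.

**Example 3.** Let $n=5$, $p(Q)=\max\{31-Q,0\}$, $c(q)=q$ and $\Gamma=\{0,1,\dots,31\}$. Under Imitate-the-Best-Max, with $\eta\ge1$ and $M$ fixed, $w/\gamma^3$ stays bounded away from zero as $\gamma\to0$. Four best responders can overshoot and lead the last imitator to the Nash quantity (Appendix A.4).

We can compute the weights in two cases. For duopoly, define
$$a=\pi(\tilde q,\tilde q+q^W)-\pi^W,\qquad a'=\pi(q^W,\tilde q+q^W)-\pi^W,\qquad r=a/a'.$$
Thus $r\in(0,1)$ compares the gain of a firm that best responds to $q^W$ with the gain it hands to its rival.

**Proposition 3.** *Let $E$ be a singleton and let all firms use Imitate-the-Best-Max.*

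*(i) If $\eta<1$, then $w=1/2$.*

*(ii) Let $\eta\ge1$, $n=2$ and $B(q^W)=\{\tilde q\}$. If $\gamma\to0$ and $\gamma M\to m\in[0,\infty]$, then*
$$w\longrightarrow\frac{2r(1-e^{-m})}{1+2r(1-e^{-m})},\qquad v\longrightarrow0.$$

**Example 4.** Take a duopoly with linear demand of slope $-1$, so that $E$ is a singleton. Suppose that costs are linear or quadratic and that $b(q^W)\in\Gamma$. Then $a'=q^W(q^W-\tilde q)$. Marginal profit against $q^W$ falls linearly from $0$ at $\tilde q$ to $-q^W$ at $q^W$, so $a=a'/2$. The limit in (ii) is
$$\frac{1-e^{-m}}{2-e^{-m}}.$$

Now take $p(Q)=\max\{89-Q,0\}$ and $c(q)=73q-72\ln(1+q)$ on the integer grid. Then $(\tilde q,q^N,q^W)=(7,8,11)$ and $r=(52-72\ln\frac32)/44>1/2$. For large $m$ the limit exceeds $1/2$. Best response is then the more frequent rule, although rule revision is arbitrarily slow.

## 4 Conclusion

Under selective criteria and $\eta\ge1$, the product $\gamma M$ decides whether best response learning has a non-negligible long-run frequency. Slow revision eliminates it when firms forget old profits well before they next revise. It does not when records reach back over a fixed fraction of a rule's typical tenure.

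We leave two questions open. One is the exact order of $w$ when $\kappa<n-1$. The other is the set of LRE when $\eta<1$ and the grid has several strict equilibria.

## Appendix A: Main proofs

### A.1 The base game and absorbing sets

Marginal profit is $g(q,Q)=p(Q)+qp'(Q)-c'(q)$ for $Q<Q_{\max}$, and $g(q,Q)=-c'(q)$ for $Q\geq Q_{\max}$. On the first region it is strictly decreasing in each argument, and $g(q^N,nq^N)=0$. Profit against $S$ rises strictly up to $b(S)$ and falls strictly afterwards. We use three facts, in which $S$ and $S'$ are multiples of $\lambda$.

**(F1)** *If $q\in B(S)$ and $Q=q+S$, then $(q-q^N)(Q-nq^N)\le0$.*

If both factors are positive, both are at least $\lambda$. Then $g<0$ on the open segment from $(q-\lambda,Q-\lambda)$ to $(q,Q)$, so $q-\lambda$ is better than $q$. If both are negative, $q+\lambda$ is better in the same way. In particular $B((n-1)q^W)\subseteq[0,q^N]$, so (1) holds for $k=1$.

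**(F2)** *If $S<S'$, $q\in B(S)$ and $q'\in B(S')$, then $q'\le q$.*

Suppose $q'>q$. Then $q'+S'<Q_{\max}$, since otherwise zero output would beat $q'$. The gain from raising $q$ to $q'$ is nonnegative against $S'$. By monotonicity of $g$ it is strictly positive against $S$, a contradiction.

**(F3)** *If $Q<nq^W$, then $\pi(\cdot,Q)$ is strictly increasing on $[0,q^W]$. If $Q>nq^W$, it is strictly decreasing on $[q^W,\infty)$.*

This follows by comparing $p(Q)$ with $c'(q^W)$.

**Proof of Lemma 1.** (i) If total output exceeds $nq^N$, some firm produces more than $q^N$, and by (F1) it is not best responding. The case of a smaller total is symmetric. So every equilibrium has total $nq^N$.

Let $J$ consist of the grid points $q\le nq^N$ with $B(nq^N-q)=\{q\}$. By single-peakedness, such a $q$ belongs to $J$ if and only if
$$I^-(q):=\int_0^\lambda g(q-s,nq^N-s)\,ds>0,\qquad I^+(q):=\int_0^\lambda g(q+s,nq^N+s)\,ds<0.$$
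The first condition is dropped at $q=0$ and the second at $q=\nu\lambda$. Both integrals decrease in $q$, and both conditions hold at $q^N$. Hence $J$ consists of consecutive grid points.

(ii) With linear demand,
$$I^-(q^N+\lambda)=\int_0^\lambda\big[p'\cdot(2s-\lambda)-c'(q^N+s)+c'(q^N)\big]ds\le0.$$
So $\max J=q^N$, and $E$ is a singleton.

In general, put $\xi=q^Np''(nq^N)+c''(q^N)$. Expanding $g$ to first order at $(q^N,nq^N)$ gives
$$I^-(q^N+\lambda)=-\tfrac12\xi\lambda^2+o(\lambda^2),\qquad I^+(q^N-\lambda)=\tfrac12\xi\lambda^2+o(\lambda^2).$$
If $\xi<0$, then $q^N\pm\lambda\in J$ for small $\lambda$. ∎

**Proof of Lemma 2.** The listed sets are absorbing. From any state, SF lets all firms adopt the rule of one fittest firm, and NB then keeps the rule fixed. If it is $IM$, all firms can copy the same output. It remains to show that best responders can reach $E$.

Put $d_i=q_i-q^N$, $d=\sum_id_i$ and
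$$\Phi=|d|+\sum_i|d_i|.$$
With the other outputs fixed, $|d_i|+|d|$ is minimal exactly when $d_id\le0$. By (F1), every best response of firm $i$ attains this minimum. So a best response by a single firm never raises $\Phi$.

If $d\ne0$, some firm has $d_id>0$, and its best response lowers $\Phi$. If $d=0$ and the profile is not in $E$, some firm has a best response other than its current output. Playing it makes $d\ne0$. Thus, outside $E$, at most two moves lower $\Phi$. Since $\Phi$ takes finitely many values, $E$ can be reached. ∎

### A.2 Long-run equilibria

**Proof of Lemma 3.** Let $h(\omega)$ be the probability that $P$, started at $\omega$, is absorbed in a set of $Y$. Since $Ph=h$ and $\mu^\varepsilon P^\varepsilon=\mu^\varepsilon$,
$$\sum_\omega\mu^\varepsilon(\omega)\,(P^\varepsilon h-Ph)(\omega)=0.\tag{A.1}$$
Expanding in the number of mistakes in one step gives
$$P^\varepsilon h-Ph=\varepsilon h_A+\varepsilon^\eta h_R+O(\varepsilon^{2\min\{1,\eta\}}).\tag{A.2}$$
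Here $h_A(\omega)$ is $\theta$ times the sum over $i$ of the change in the expected next value of $h$ when firm $i$, given an action opportunity, errs. The function $h_R$ is defined likewise for rule mistakes.

Without mistakes, $h$ stays constant on an absorbing set. Therefore
$$\sum_\omega\mu_\Omega(\omega)h_A(\omega)=\sum_{\Omega'}A(\Omega,\Omega')\big(\mathbf 1_Y(\Omega')-\mathbf 1_Y(\Omega)\big),$$
and the same holds for $h_R$ and $R$. Dividing (A.1) by $\varepsilon^{\min\{1,\eta\}}$ and letting $\varepsilon\to0$ proves (i).

For (ii), take $Y=Z_{BR}$. Call a state *pure* if all firms currently use one rule, and *mixed* otherwise. By NB, a pure state is followed by a mixed one with probability $O(\varepsilon^\eta)$. By SF, a mixed state is followed by a pure one with probability bounded away from zero as $\varepsilon\to0$. Mixed states therefore have $\mu^\varepsilon$-mass $O(\varepsilon^\eta)$. By (A.2), they contribute $o(\varepsilon^\eta)$ to (A.1).

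At a pure state, $h$ cannot change without a rule mistake. There $P^\varepsilon h-Ph=\varepsilon^\eta h_R+o(\varepsilon^\eta)$. Divide (A.1) by $\varepsilon^\eta$ and let $\varepsilon\to0$. ∎

**Proof of Lemma 4.** (i) By (F3), a firm moving from $q$ to $q'$ earns strictly more than its rivals, and all of them may copy it. Also by (F3), a single firm deviating from $q^W$ earns strictly less than its rivals. It is never copied and eventually returns.

(ii) Action mistakes introduce no new rule, so $Z_{BR}$ is closed. Take distinct $\mathbf e,\mathbf e'\in E$, and firms $i,j$ with $e_i>e'_i$ and $e_j<e'_j$. By Lemma 1, transferring $\lambda$ from $i$ to $j$ gives a member of $E$ closer to $\mathbf e'$. This transfer occurs if $i$ lowers its output by mistake and then only $j$ updates. Repeating the step reaches $\mathbf e'$.

(iii) In $\mathrm{mon}(q,IM)$, let a firm adopt $BR$ by mistake and receive no action opportunity. All firms remain equally fit, so by SF all may adopt $BR$. The same argument leads from $\Omega^N$ to $\mathrm{mon}(q^N,IM)$. At the symmetric Nash profile both rules prescribe $q^N$, so rule mistakes never change outputs there. ∎

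**Proof of Proposition 1.** The support of a stationary distribution is a union of closed communicating classes.

(i) By Lemma 4, the closed classes of $A$ are $\{\Omega^W\}$ and $Z_{BR}$. If only one of them had positive mass, Lemma 4(iii) would give a positive $R$-flow between $Z_{IM}$ and $Z_{BR}$ in one direction only. This contradicts Lemma 3(ii).

(ii) Under $A+R$, the set $\Omega^W$ can be reached from every absorbing set. The unique closed class thus consists of the sets reachable from $\Omega^W$. It contains $Z_{BR}$ and $\mathrm{mon}(q^N,IM)$. By Lemma 4(i), the outputs of its members in $Z_{IM}$ form an interval of the grid.

(iii) Here $Z_{BR}=\{\Omega^N\}$. By Lemma 4(iii), the stated pair is the only closed class of $R$. ∎

### A.3 Invasion probabilities

**Proof of Lemma 5.** The mistake occurs at the end of period $0$. We call the firm that makes it the mutant. Clearly $\varphi\le\psi$.

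*Lower bound.* Let $a$ be the gain over $\pi^W$ from best responding to $(n-1)q^W$. By (F1), $a>0$. Let $D$ be the difference between the largest and smallest feasible profits, and fix an integer $K>2D/a$. Put $L=\min\{M,\lfloor1/\gamma\rfloor\}$, so that $x/2\le\gamma L\le1$.

**Case 1: $L<K^2$.** With probability $1-\theta$, the mutant still produces $q^W$ in period $1$. All firms are then equally fit. With probability at least $\gamma^{n-1}\sigma^n$, all other firms revise at the end of that period and every reviser chooses $BR$. Since $\gamma\ge x/(2K^2)$, we obtain $\varphi\gtrsim x^{n-1}$.

**Case 2: $L\ge K^2$.** Now $\gamma\le1/2$, so $(1-\gamma)^L\ge1/4$. Put $s=\lfloor L/K^2\rfloor$ and consider three independent events:

- Every firm $j$ other than the mutant has $\tau_j(1)\ge L$.
- The mutant has an action opportunity at the end of period $0$.
- In periods $1,\dots,Ks$, the mutant has no rule opportunity. Every other firm has exactly one, and it falls in the last $s$ of these periods.

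Their probabilities are at least $4^{-n}$, $\theta$ and $4^{-n}(\gamma s)^{n-1}$. Suppose that all three occur. During the first $(K-1)s$ periods the imitators stay at $q^W$ by (F3), and the mutant earns $\pi^W+a$.

Take $(K-1)s<t\le Ks$. The mutant's window is $\{1,\dots,t\}$, and at most a fraction $1/K$ of it lies after period $(K-1)s$. Its fitness is therefore at least $\pi^W+a-D/K$.

Any other firm that has not yet revised has a window of length at least $L$. It earned $\pi^W$ in all but at most $t\le L/K$ of those periods. Its fitness is at most $\pi^W+D/K$, which is below the mutant's.

Thus, as long as all earlier revisers have chosen $BR$, every fittest firm uses $BR$. With probability at least $\sigma^{n-1}$, all $n-1$ firms choose it. Since $\gamma s\ge x/(4K^2)$, we again obtain $\varphi\gtrsim x^{n-1}$.

*Upper bound.* We may assume that
$$n\gamma(M+n/\theta)\le1/2.\tag{A.3}$$
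Otherwise $x\gtrsim1$ and the bound is immediate. Under (A.3), $x=\gamma M$. Let $U_t$ be the set of firms that have used $BR$ in at least one of the periods $1,\dots,t$.

**Step 1: Outputs.** We claim that, while $|U_t|\le\kappa$, all outputs lie in $[\tilde q,q^W]$, all firms outside $U_t$ produce $q^W$, and every best response chosen is below $q^W$.

Argue by induction from period $0$. In period $t-1$ some firm produces $q^W$, because $\kappa<n$. By (F3), the top earners are exactly the firms producing $q^W$. So every imitator that updates chooses $q^W$.

A best responder has at most $\kappa-1$ rivals in $U_t$. The total to which it responds therefore lies between $(n-\kappa)q^W+(\kappa-1)\tilde q$ and $(n-1)q^W$. By (F2) and (1), its choice lies in $[\tilde q,q^W)$. This proves the claim.

If $|U_t|$ never exceeds $\kappa$, some firm imitates and produces $q^W$ forever, so the process is absorbed in $\Omega^W$. Hence
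$$\psi\le\Pr\big(|U_t|>\kappa\text{ for some }t\big).\tag{A.4}$$

**Step 2: Safe dates.** Let $0=t_0<t_1<\cdots$ be the periods at whose end some firm has a rule opportunity. Call them *dates*. We stop once $BR$ is extinct or $|U|>\kappa$. The following estimates are conditional on any history up to and including the rule choices at a date $t_l$ at which we have not stopped.

Let $V$ be the number of rounds of action draws, starting at the end of period $t_l$, until every firm has had an action opportunity. Then $\mathbb EV\le n/\theta$, and $V$ is independent of rule opportunities. Call $t_{l+1}$ *safe* if $t_{l+1}-t_l\ge\max\{M,V\}$.

At a safe date, every window consists of the last $M$ periods, and every best responder currently produces less than $q^W$. By Step 1 and (F3), each firm outside $U$ was a top earner in all of these periods. In the last of them it earned strictly more than every best responder. So it is a fittest firm, and is strictly fitter than every best responder. By ND, the set $U$ cannot grow at a safe date.

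A union bound over the first $\max\{M,V\}$ periods gives, for $j\ge1$,
$$\Pr(t_{l+1}\text{ is unsafe and has at least }j\text{ revisers})\le(M+n/\theta)\binom nj\gamma^j\lesssim x^j.\tag{A.5}$$
In particular, by (A.3), the next date is safe with probability at least $1/2$.

**Step 3: The number of dates.** The set of revisers at $t_{l+1}$ is independent of whether that date is safe. It contains any prescribed firm with probability $\gamma/(1-(1-\gamma)^n)\ge1/n$. At a safe date, all revisers choose $IM$ with probability at least $\sigma^n$.

So, at each date, the number of best responders falls with conditional probability at least $\sigma^n/(2n)$. At most $n$ consecutive falls extinguish $BR$. From any history, the expected number of further dates until we stop is therefore at most $n(2n/\sigma^n)^n$.

**Step 4: Conclusion.** Sum (A.5) over these dates. From any history at a date, the probability that $U$ grows again before we stop, and that this next increase has size at least $j$, is $\lesssim x^j$.

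Initially $|U|=1$. For $|U|$ to exceed $\kappa$, there must be positive integers $j_1,\dots,j_k$ with sum $\kappa$ such that the first $k$ increases have sizes at least $j_1,\dots,j_k$. Conditioning successively, each such event has probability $\lesssim x^\kappa$. There are $2^{\kappa-1}$ such lists, so (A.4) gives $\psi\lesssim x^\kappa$. ∎

### A.4 Long-run frequencies

**Proof of Proposition 2.** When all firms use one rule, the output process does not depend on $\gamma$, $M$ or the criteria. Neither, therefore, do the rates $A$.

The total rate out of any absorbing set is at most $2n$. Balance at a singleton $\{\Omega'\}$ gives $\mu^*(\Omega)A(\Omega,\Omega')\le2n\,\mu^*(\Omega')$ for $\Omega\neq\Omega'$. Chaining this inequality along the paths of Lemma 4(ii) yields
$$\mu^*(\Omega^N)\gtrsim w.\tag{A.6}$$

If $\eta>1$, then $v=0$. If $\eta=1$, the flow out of $\Omega^W$ is $n\gamma\psi u/2$. The flow into it is $\gtrsim v$ by Lemma 4(i). In both cases,
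$$v\lesssim\gamma\psi u.\tag{A.7}$$

Let $\chi$ be the probability that $IM$ takes over after a uniformly drawn firm in $\Omega^N$ adopts it by mistake. Outputs stay at $q^N$, so all firms are always equally fit. At each date, with probability at least $\sigma^n/n$, a prescribed best responder revises and all revisers choose $IM$. Hence $\chi\ge(\sigma^n/n)^{n-1}$.

The $R$-flow out of $Z_{BR}$ is at most $n\gamma w$. It is at least $n\gamma\chi\mu^*(\Omega^N)/2$, which is $\gtrsim\gamma w$ by (A.6). The $R$-flow into $Z_{BR}$ lies between $n\gamma\varphi u/2$ and $n\gamma(\varphi u+v)$. Lemma 3(ii) and (A.7) give
$$\varphi u\lesssim w\lesssim\varphi u+v\lesssim\psi u.$$
It follows that $1=u+v+w\lesssim u$. Therefore
$$\varphi\lesssim w\lesssim\psi,\qquad v\lesssim\gamma\psi,\tag{A.8}$$
and Lemma 5 completes the proof. ∎

**Proof of the Remark.** Let $y=b((n-1)q^W)<q^W$. The function $b$ is continuous. We have $|\tilde q-y|\le\lambda$, and no member of $B(S)$ exceeds $b(S)+\lambda$. So (1) holds on fine grids whenever
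$$b\big((n-k)q^W+(k-1)y\big)<q^W.$$
For $k=2$, this follows from $g(q^W,(n-1)q^W+y)<g(y,(n-1)q^W+y)\le0$. Under the Lipschitz condition and for $k=n-1$, the left side is at most $y+(n-2)\beta(q^W-y)<q^W$. ∎

**Proof for Example 3.** Here $q^N=5$ and $q^W=6$. For $S\le30$, the set $B(S)$ consists of the integers nearest to $(30-S)/2$.

With probability of order $\gamma^3$, the mutant keeps its output in period $1$, and exactly three other firms then revise and adopt $BR$. List the four best responders first. Without further rule opportunities, the following path has a positive probability that does not depend on $\gamma$:
$$(6,6,6,6;6)\to(3,3,3,3;6)\to(3,7,7,7;6)\to(1,7,7,7;6)\to(1,4,4,5;6)\to(5,7,7,7;6).$$
The price is now zero, so the imitator can copy the lowest output, $5$. Next, firms $2,3,4,2,4$ can update one at a time to $3,5,6,5,5$. All firms then produce $q^N$.

After $M$ more periods all firms are equally fit. As $\gamma\to0$ with $M$ fixed, the probability of a rule opportunity during this whole path tends to zero. From then on the number of best responders is a martingale, so $BR$ takes over with probability $4/5$. Thus $\varphi/\gamma^3$ is bounded away from zero, and (A.8) applies. ∎

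**Proof of Proposition 3.** At the symmetric Nash profile, each reviser copies a uniformly drawn firm. The number of imitators is a martingale, so a single mutant of either type takes over with probability $1/n$. Part (i) follows from Proposition 1(iii) and Lemma 3(ii).

For (ii), (A.7) gives $v=O(\gamma)$. Lemma 3(ii) reads $\gamma w/2=\gamma\varphi u+O(\gamma v)$, and so
$$w=2\varphi(1-w)+O(\gamma).$$
It suffices to show that $\varphi\to r(1-e^{-m})$. For $m=0$ this follows from Lemma 5, so let $m>0$. Note that $0<a<a'$ by (F1) and (F3).

Let firm 1 be the mutant. Put $\tau=\tau_2(1)$, and let $T\ge1$ be the first period at whose end firm 2 has a rule opportunity. The pair $(\gamma\tau,\gamma T)$ converges in distribution to a pair $(X_0,X_1)$ of independent exponential variables with mean one.

With probability tending to one, the mutant has an action opportunity within $\gamma^{-1/4}$ periods, and nobody has a rule opportunity in periods $1,\dots,\lceil\gamma^{-1/2}\rceil$. On this event, outputs are $(\tilde q,q^W)$ from the mutant's first update until a rule changes. At every date $1\le t\le T$ up to that change, uniformly,
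$$f_1(t)=\pi^W+a+o(1),\qquad f_2(t)=\pi^W+a'H(t)+o(1),$$
where
$$H(t)=\frac{\min\{t,M\}}{\min\{\tau+t-1,M\}}.$$
The function $H$ is nondecreasing. Fix $\zeta>0$ and take $\gamma$ small.

If $H(T)<r-\zeta$, the mutant is strictly fitter at every date up to $T$. It keeps $BR$, and firm 2 adopts $BR$ at $T$.

If $H(T)>r+\zeta$, either the mutant has already returned to $IM$, or firm 2 is strictly fitter at $T$ and keeps $IM$. In the latter case firm 2's window restarts. For as long as the mutant keeps $BR$, firm 2 then has fitness $\pi^W+a'$, while the mutant has at most $\pi^W+a$. So $BR$ dies out.

Finally, $H(T)$ converges in distribution to $\min\{X_1,m\}/\min\{X_0+X_1,m\}$, which has no atom at $r$. This ratio is below $r$ exactly when $X_1<rm$ and $X_0>X_1(1-r)/r$. Letting $\zeta\to0$ gives
$$\varphi\longrightarrow\int_0^{rm}e^{-t}e^{-t(1-r)/r}\,dt=r(1-e^{-m}).\qquad∎$$

## Appendix B: Other games and other rules

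DWZ extend their analysis of $BR$ and $IM$ to a class of aggregative games. The balance equations show that the survival of a rule needs no structure on the game or on the rule.

Take any finite $n$-player game, not necessarily symmetric, and any finite set of rules. A rule assigns to each player a distribution over its actions as a function of the last $M$ action profiles. Opportunities, fitness and mistakes are as in Section 2. By NB and SF, all players use the same rule in any absorbing set. Let $Z_\rho$ collect the absorbing sets with rule $\rho$.

**Proposition 4.** *Assume NB and SF.*

*(i) For every $\eta>0$ and every rule $\rho$, we have $\mu^*(Z_\rho)>0$.*

*(ii) Let $\eta>1$, and suppose that $A$ has a unique closed communicating class in $Z_\rho$. Then $\mu^*(\,\cdot\mid Z_\rho)$ is the limit distribution of the model in which $\rho$ is the only rule.*

**Proof.** The proof of Lemma 3 applies unchanged, with $Z_\rho$ in place of $Z_{BR}$.

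(i) Take $\Omega\notin Z_\rho$. By inertia, $\Omega$ contains a state in which actions have been constant for $M$ periods. In that state fitness equals current payoff. Let a player with the highest payoff adopt $\rho$ by mistake, while actions stay fixed for one more period. This player is still among the fittest, so by SF everybody may adopt $\rho$. Hence $\Omega$ has a positive $R$-rate into $Z_\rho$. If $\mu^*(Z_\rho)=0$, the flow into $Z_\rho$ would be positive and the flow out would be zero, contradicting balance.

(ii) The rates $A$ never connect sets with different rules. By Lemma 3(i), the conditional distribution on $Z_\rho$ is therefore stationary for $A$. The same lemma shows this for the limit distribution of the one-rule model. By assumption, $A$ has only one stationary distribution on $Z_\rho$. ∎

Under NB and SF, even a rule that always prescribes a strictly dominated action thus appears in some LRE. To rank rules in this framework one needs their weights, as in Proposition 2.
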